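# SIMULTANEOUS DESCENT AND HOFFMAN-TYPE BOUNDS FOR POLYNOMIAL INEQUALITY SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ polynomial inequalities of degree at most $\delta$ in $d\ge2$ variables, on a ball of radius $R$, without convexity or constraint qualification. We show that all slightly violated inequalities can be decreased at once, at a rate governed by the exponent $(5(d+1)^2\delta)^{-d}$. This gives a Hölder error bound, with exponent independent of $n$, that holds at nearly feasible points uniformly for all small nonnegative right-hand sides. For arbitrary feasible right-hand sides, we bound the distance to the solution set by the increment of one nondecreasing function with values in $[0,C_d(n\delta)^{d-1}R]$, whatever the coefficients. For fixed $d$, the orders $\delta^{-d}$ and $(n\delta)^{d-1}$ cannot be improved. The second result rests on a Bézout-type theorem for smooth increasing curves.

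**Key words.** error bound, descent property, Łojasiewicz inequality, Ekeland's variational principle

**AMS subject classifications.** 90C31, 14P10, 49J53

## 1. Introduction

For $F=(f_1,\dots,f_n):\mathbb R^d\to\mathbb R^n$ and $b\in\mathbb R^n$, let
$$S(b):=\{x\in\mathbb R^d: f_i(x)\le b_i,\ i=1,\dots,n\}.$$
Hoffman's theorem [13] states that, if the $f_i$ are affine, there is $\tau>0$ such that
$$\operatorname{dist}(x,S(b))\le\tau\max_i\,(f_i(x)-b_i)_+ \tag{1.1}$$
for all $x$ and all $b$ with $S(b)\neq\emptyset$.

Liu and Ng [21] sought error bounds for any number of nonconvex inequalities. They say that $u\notin S(0)$ has the *$\gamma$-descent property* if some $\hat u\ne u$ satisfies
$$f_i(\hat u)_+\le f_i(u)_+\ \text{ for all } i,\qquad \gamma\|u-\hat u\|\le\sum_i\big(f_i(u)_+-f_i(\hat u)_+\big). \tag{1.2}$$
From a set-valued form of Ekeland's principle they deduce (1.1) at $b=0$, for lower semicontinuous functions on a Banach space, provided every infeasible point has this property.

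Their criterion raises two questions. Which nonconvex systems can be improved in all inequalities at once, by short steps? How much of Hoffman's uniformity in $b$ survives without convexity? We answer both for polynomials of degree at most $\delta$ in $d\ge2$ variables, on the ball $B_R=\{\|x\|\le R\}$. Put
$$\theta:=\big(5(d+1)^2\delta\big)^{-d}. \tag{1.3}$$

Our first result (Theorem 5.1) gives $\varepsilon,\tau>0$, depending on $F$ and $R$, such that
$$\operatorname{dist}(x,S(b))\le\tau\max_i\big(f_i(x)_+^{\theta}-b_i^{\theta}\big)_+ \tag{1.4}$$
whenever $b\in[0,\varepsilon]^n$, $x\in B_R$ and $\max_if_i(x)\le\varepsilon$. In this range the functions $(f_i)_+^\theta$ therefore obey Hoffman's inequality. They also have the descent property, with arbitrarily short steps.

For general $b$ the set $S(b)$ can jump, so (1.4) cannot persist. Our second result (Theorem 5.3) gives a nondecreasing function $\Phi$ such that
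$$\operatorname{dist}(x,S(b)\cap B_R)\le\Phi(F(x)\vee b)-\Phi(b),\qquad 0\le\Phi\le C_d(n\delta)^{d-1}R, \tag{1.5}$$
for all $x\in B_R$ and all $b$ for which $S(b)$ meets $B_R$. Here $\vee$ is the coordinatewise maximum, and $C_d$ depends only on $d$. Hoffman's theorem corresponds to a linear $\Phi$, but the upper bound in (1.5) does not involve the coefficients. For fixed $d$, the orders in (1.3) and (1.5) are optimal (Examples 5.1 and 5.2).

Earlier explicit exponents concern one fixed right-hand side. The order $\delta^{-d}$ is known for one inequality [6], for isolated solutions [16] and for equations [18]. For general systems, the exponent in [20] deteriorates exponentially with $n$, while that in [2] is independent of $n$ but involves a higher power of $\delta$. For varying right-hand sides, Bolte, Hochart and Pauwels [5] proved that the Mangasarian–Fromovitz condition holds for all small positive $b$. Lee and Pham [19] showed that continuous semialgebraic set-valued maps with locally closed domain are Hölder continuous on compact sets, with an unspecified exponent. For $n=1$, inequalities like (1.5) are a form of the Kurdyka–Łojasiewicz inequality [4, 17]; see [8] for one-parameter families of sets.

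Section 3 establishes the gradient inequality behind (1.4). Section 4 contains the counting theorem behind (1.5). The error bounds are derived in Section 5.

## 2. Notation and Preliminary Lemmas

Norms are Euclidean, and $\operatorname{haus}$ is the Hausdorff distance. We write $a\le b$ and $a\ll b$ for weak and strict inequality in every coordinate, and $\mathbf 1=(1,\dots,1)$. A subscript $J$ selects the coordinates in $J$. The constant $C_d$ depends only on $d$ and may change from line to line. A zero of a smooth map is *regular* if the derivative there is onto.

We use the following published results.

**(F1)** Curve selection, definable choice and the monotonicity theorem hold for semialgebraic sets. Near $0^+$, a semialgebraic function is zero or asymptotic to $cs^\alpha$ with $c\ne0$ and $\alpha\in\mathbb Q$. A bounded semialgebraic arc has finite length [3, 9].

**(F2)** The degrees of the irreducible components of the complex zero set of $l$ polynomials of degree at most $E$ add up to at most $E^l$. A polynomial of degree $E$ has at most $E\deg Z$ zeros on an irreducible curve $Z$, unless it vanishes on $Z$ [12].

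**(F3)** A subset of $\mathbb R^d$ defined by weak polynomial inequalities whose degrees add up to $E$ has at most $\frac12(2+E)(1+E)^{d-1}$ connected components [22].

**(F4)** If all zeros of a smooth map $\Psi(z,p)$ are regular, then so are all zeros of $\Psi(\cdot,p)$ for almost every $p$. In particular, if the derivative of $dq_p(x)$ with respect to $p$ is always onto, then $q_p$ is a Morse function for almost every $p$ [11].

**(F5)** Let $\varphi$ be a smooth function on a set $\mathcal M$ defined by finitely many smooth equations and inequalities. Assume that the active gradients are independent everywhere and that the sets $\mathcal M^T=\mathcal M\cap\{\varphi\le T\}$ are compact. Wherever $\nabla\varphi$ is a combination of active gradients, assume that the multipliers of the active inequalities are nonzero and that the Hessian of the Lagrangian is nonsingular on the tangent space of the active constraints. Let $T$ not be the value of $\varphi$ at such a point. Let $N_q$ count the Karush–Kuhn–Tucker (KKT) points in $\mathcal M^T$ at which this restricted Hessian has index $q$. Then $N_0-N_1$ is at most the number of components of $\mathcal M^T$ [14, Chapters 3 and 5].

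The first lemma is a standard consequence of Ekeland's principle (cf. [1]).

**Lemma 2.1.** *Let $u_1,\dots,u_n$ be continuous on $\mathbb R^d$, let $h=\max_iu_i$, and let $h(x)>s$ and $\gamma>0$. Suppose that, at every $y$ with $s<h(y)\le h(x)$ and $\|y-x\|\le2(h(x)-s)/\gamma$, the $u_i$ attaining the maximum are differentiable and*
$$\sigma(y):=\operatorname{dist}\big(0,\operatorname{co}\{\nabla u_i(y):u_i(y)=h(y)\}\big)\ge\gamma. \tag{2.1}$$
*Then $\operatorname{dist}(x,\{h\le s\})\le(h(x)-s)/\gamma$.*

*Proof.* Let $\gamma/2<\gamma'<\gamma$. Ekeland's principle [10] gives a point $y$ that minimizes $(h-s)_++\gamma'\|\cdot-y\|$ and satisfies $(h(y)-s)_++\gamma'\|x-y\|\le h(x)-s$. Suppose $h(y)>s$, and let $p$ be the point of least norm of the convex hull in (2.1). In the direction $-p/\|p\|$, the function $h$ decreases at rate at least $\|p\|>\gamma'$, which is impossible. So $h(y)\le s$. Now let $\gamma'\to\gamma$. ∎

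The second lemma eliminates Lagrange multipliers without losing regularity.

**Lemma 2.2.** *Let $A(x)$ be a $p\times d$ polynomial matrix, $1\le p\le d$, of rank $p-1$ at $x^*$, and let $\xi^TA(x^*)=0$ with $\xi\ne0$. Fix a minor of order $p-1$ that is nonzero at $x^*$, called the pivot. Let $H$ list the $d-p+1$ minors of order $p$ containing it. Then $H(x^*)=0$, and $DH(x^*)v=0$ implies*
$$\xi^T\big(DA(x^*)v\big)+\dot\xi^TA(x^*)=0\quad\text{for some }\dot\xi\in\mathbb R^p. \tag{2.2}$$

*Proof.* The entry of $\xi$ belonging to the row outside the pivot is nonzero. Keeping it fixed, Cramer's rule gives a smooth $\xi(x)$, with $\xi(x^*)=\xi$, such that $\xi(x)^TA(x)$ vanishes in the pivot columns. Its other entries are those of $H(x)$, multiplied by nonvanishing smooth functions. Differentiate along $v$. ∎

**Remark 2.1.** Let $x^*$ be a regular zero of a polynomial map $K:\mathbb R^d\to\mathbb R^{p-1}$, and a nondegenerate critical point of a rational function $q$ on $\{K=0\}$. Take for $A$ the rows of $DK$ together with $\nabla q$ multiplied by the squared denominator of $q$, and choose the pivot within $DK$. Then $x^*$ is a regular zero of the square system $(K,H)$. Indeed, a vector $v$ in the kernel is tangent to $\{K=0\}$. By (2.2), the Hessian of the Lagrangian sends it to a normal vector, so $v=0$.

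## 3. Descent Directions Common to All Violated Inequalities

Here $d\ge2$, the $f_i$ have degree at most $\delta\ge1$, and $\theta$ is given by (1.3). Fix $R>0$, an index $i$, and a set $J\not\ni i$ of at most $d$ indices.

Let $\Gamma_J(x)$ be the Gram determinant of the vectors $\nabla f_j(x)$, $j\in J$, with $\Gamma_\emptyset=1$. Where $\Gamma_J>0$, the least squares problem
$$\kappa(x):=\min_{\mu\in\mathbb R^J}\Big\|\nabla f_i(x)+\sum_{j\in J}\mu_j\nabla f_j(x)\Big\|$$
has value $(\Gamma_{J\cup\{i\}}/\Gamma_J)^{1/2}$. Its solution is $\mu_j=M_j/\Gamma_J$, where the $M_j$ are polynomials of degree at most $2d(\delta-1)$. For $r,s>0$ define
$$U_r:=\{x:\ \|x\|<R,\ \Gamma_J>0,\ \text{and } 0<f_j<r,\ M_j>0\text{ for all }j\in J\},$$
$$m_r(s):=\inf\{\kappa(x):x\in U_r,\ f_i(x)=s\}\in[0,+\infty].$$
Note that $m_r(s)$ is nonincreasing in $r$.

**Lemma 3.1.** *For some $r>0$, either $m_r(s)=+\infty$ for all small $s$, or $m_r(s)\sim cs^\alpha$ as $s\downarrow0$, with $c>0$ and $\alpha<1$.*

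*Proof.* Otherwise, by (F1), $m_r(s)=O(s)$ for every fixed $r$. Whenever $m_r(s)<\infty$, choose semialgebraically $x(s,r)\in U_r$ with
$$f_i(x(s,r))=s,\qquad\kappa(x(s,r))\le m_r(s)+s.$$
For $j\in J$ put $\beta_j(r):=\lim_{s\downarrow0}f_j(x(s,r))\in[0,r]$. On some interval $(0,r_1)$, each $\beta_j$ is continuous and is either identically zero or strictly increasing. Fix $r_0\in(0,r_1)$, and let
$$W:=\{x(s,r):\ r_0<r<r_1,\ f_j(x(s,r))>\beta_j(r_0)\text{ for all }j\in J\}.$$
For each $r\in(r_0,r_1)$ we have $x(s,r)\in W$ when $s$ is small; if $\beta_j\equiv0$, this uses $f_j>0$ on $U_r$. Letting $s\downarrow0$ and then $r\downarrow r_0$, we find that $(0,\beta(r_0))$ lies in the closure of $(f_i,F_J)(W)$.

Curve selection and choice now give a semialgebraic arc $z(s)\in W$ with $f_i(z(s))=s$ and $f_j(z(s))\to\beta_j(r_0)$ as $s\downarrow0$. These limits are approached from above, so $(f_j\circ z)'>0$ for small $s$. Since $\mu_j>0$ on $W$,
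$$1\le\Big\langle\nabla f_i+\sum_{j\in J}\mu_j\nabla f_j,\ z'(s)\Big\rangle\le\kappa(z(s))\,\|z'(s)\|.$$
But $z(s)=x(s,r)$ for some $r>r_0$, so $\kappa(z(s))\le m_{r_0}(s)+s=O(s)$. Thus the bounded arc $z$ has infinite length, contrary to (F1). ∎

**Lemma 3.2.** *If $m_r(s)\sim cs^\alpha$ with $c>0$ and $\alpha<1$, then $\alpha\le1-\theta$.*

*Proof.* Put
$$P:=(R^2-\|x\|^2)\,\Gamma_J\prod_{j\in J}f_j\,(r-f_j)\,M_j,\qquad N:=P\,\Gamma_{J\cup\{i\}}/\Gamma_J.$$
Both are polynomials of degree at most $D:=2(d+1)^2\delta$. On $U_r$ we have $P>0$ and $\kappa^2=N/P$, while $P=0$ on the boundary of $U_r$.

By Sard's theorem, (F4) and Fubini's theorem, there are affine functions $L_k\to0$, positive on $B_R$, with the following property. For almost every $s$, the fiber $U_r\cap\{f_i=s\}$ is regular and $q_k:=(N+L_k)/P$ is a Morse function on it. For small $s$ this fiber is nonempty. As $q_k$ tends to $+\infty$ at the boundary of $U_r$, it attains a minimum value $v_k(s)$ on the fiber. Since $q_k\ge\kappa^2$ and $q_k\to\kappa^2$ pointwise, $v_k(s)\to m_r(s)^2$.

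By Remark 2.1, for almost every $s$ a minimizer is a regular zero of $(f_i-s,H)$. For each $k$ there are $d$ possible lists $H$, independent of $s$. Each consists of $d-1$ polynomials of degree at most
$$2D+\delta\le E:=5(d+1)^2\delta.$$
The minimizer therefore lies on a one-dimensional irreducible component $Z$ of the complex set $\{H=0\}$, on which $f_i$ is nonconstant and $P\not\equiv0$. By (F2), the degrees of all these curves add up to at most $\Delta:=dE^{d-1}$.

The Zariski closure of $(f_i,q_k)(Z)$ is a curve in the $(s,v)$-plane. Counting its points on generic lines $s=\text{const}$ and $v=\text{const}$ by (F2), we see that its equation has degree at most $\delta\deg Z$ in $v$ and at most $D\deg Z$ in $s$. Multiplying these equations gives a polynomial $Q_k\ne0$ with
$$Q_k(s,v_k(s))=0\ \text{ for almost all small }s,\qquad\deg_vQ_k\le\delta\Delta,\qquad\deg_sQ_k\le D\Delta.$$
Normalize the coefficients and pass to a convergent subsequence. The limit $Q\ne0$ satisfies $Q(s,m_r(s)^2)=0$ for almost all small $s$.

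Two different monomials of $Q$ must then have the same order in $s$ after this substitution. Hence $2\alpha$ is a fraction with denominator at most $\delta\Delta$. Since $\alpha<1$, we get $1-\alpha\ge1/(2\delta\Delta)\ge E^{-d}=\theta$. ∎

**Theorem 3.3.** *Let $f_1,\dots,f_n$ be polynomials of degree at most $\delta$ on $\mathbb R^d$, $d\ge2$, and let $R>0$. There are $\varepsilon,\gamma>0$ such that, if $\|x\|<R$ and $I\subset\{i:0<f_i(x)<\varepsilon\}$, then*
$$\Big\|\sum_{i\in I}\lambda_i\nabla f_i(x)\Big\|\ge\gamma\sum_{i\in I}\lambda_if_i(x)^{1-\theta}\qquad\text{for all }\lambda\in\mathbb R^I_+. \tag{3.1}$$
*Consequently, one unit vector $v$ satisfies $\langle\nabla f_i(x),v\rangle\le-\gamma f_i(x)^{1-\theta}$ for all $i\in I$.*

*Proof.* There are finitely many pairs $(i,J)$. By Lemmas 3.1 and 3.2, there are $\varepsilon,c>0$ such that $m_\varepsilon(s)\ge cs^{1-\theta}$ for all these pairs and all $s\in(0,\varepsilon)$.

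Given $i\in I$, minimize $\|\nabla f_i(x)+\sum_{j\in I\setminus\{i\}}\mu_j\nabla f_j(x)\|$ over $\mu\ge0$. By Carathéodory's theorem, some minimizer has a support $J$ on which the gradients are independent. Being positive on $J$, it solves the least squares problem for $(i,J)$. Thus $x\in U_\varepsilon$, and the minimum is $\kappa(x)\ge cf_i(x)^{1-\theta}$.

It follows that the left side of (3.1) is at least $c\lambda_if_i(x)^{1-\theta}$ for each $i\in I$. This proves (3.1) with $\gamma=c/n$. For the last assertion take $v=-p/\|p\|$, where $p$ has least norm in $\operatorname{co}\{f_i(x)^{\theta-1}\nabla f_i(x):i\in I\}$. ∎

**Remark 3.1.** For $n=1$, (3.1) is the Łojasiewicz gradient inequality. The idea of estimating its exponent through the degree of a curve of critical points is that of D'Acunto and Kurdyka [6]. Lemma 3.1 refines the curve selection argument of [5, Theorem 3.1].

## 4. Vertices and Multipliers along Increasing Paths

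In this section $d\ge1$ and $\delta\ge2$. An *increasing path* is a $C^\infty$ map $b:\mathbb R\to\mathbb R^n$ whose coordinates are onto and have positive derivatives. It need not be semialgebraic. We fix such a path; no constant will depend on it.

A *system* $(F;G)$ consists of polynomials $f_1,\dots,f_n$ and $g_1,\dots,g_c$ of degree at most $\delta$. A pair $(x,t)$ is *feasible* if $F(x)\le b(t)$ and $G(x)=0$. Its *active set* is $\{i:f_i(x)=b_i(t)\}$.

**Definition 4.1.** A feasible pair with active set $J\ne\emptyset$ is a *vertex* if $|J|+c=d+1$, the gradients of $F_J$ and $G$ span $\mathbb R^d$, and
$$\sum_{i\in J}\lambda_i\nabla f_i(x)+\sum_j\mu_j\nabla g_j(x)=0\quad\text{for some }\lambda\gg0\text{ and some }\mu.$$

At a vertex this relation is unique up to scale, and $\sum\lambda_ib_i'(t)>0$. So $(x,t)$ is a regular zero of $(F_J(x)-b_J(t),G(x))$. It follows that vertices persist under small perturbations of $F$ and $G$.

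For a set $J$ and a subfamily $G'$ of $G$, consider the square system in $(x,t,\lambda,\mu)$
$$F_J(x)=b_J(t),\quad G'(x)=0,\quad\sum_{i\in J}\lambda_i\nabla f_i+\sum_{g\in G'}\mu_g\nabla g=0,\quad\sum_{i\in J}\lambda_ib_i'(t)=1. \tag{4.1}$$
These are the Lagrange equations for the objective $t$. We call $(F;G)$ *generic* if, for all $J$ and $G'$:

**(G1)** all zeros of $(x,t)\mapsto(F_J(x)-b_J(t),G'(x))$ are regular;

**(G2)** all solutions of (4.1) are regular, and none of the remaining functions $f_i-b_i$, $g_j$ vanishes at a solution.

Applying (G2) to subfamilies shows that no multiplier in a solution of (4.1) is zero.

**Lemma 4.2.** (i) *For almost every choice of affine functions added to the $f_i$ and $g_j$, the resulting system is generic.*

(ii) *Let $(F;G)$ be generic and $p:=|J|+|G'|\le d$. If $(x,t,\lambda,\mu)$ solves (4.1) with $\lambda\gg0$, then $(x,t)$ is a vertex of one of at most $C_d$ systems $(F_J;G',H)$. Each of these has $d+1-|J|$ equations, of degree at most $d\delta$.*

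*Proof.* (i) Regard the affine functions as parameters. Their constant terms move the constraint equations independently. At a solution of (4.1) some $\lambda_i$ is nonzero, so the linear part of $f_i$ moves the gradient equation arbitrarily. The last equation is moved by $\lambda$. The same is true after one further constraint equation is adjoined, and a system with more equations than unknowns has no regular zero. Now apply (F4).

(ii) By (G1) and (4.1), the Jacobian of $(F_J,G')$ at $x$ has rank $p-1$. Let $H$ be given by Lemma 2.2 with $\xi=(\lambda,\mu)$. There are at most $C_d$ choices of pivot.

Let $(v,\dot t)$ belong to the kernel of the derivative of $(F_J-b_J,G',H)$, and take $\dot\xi$ from (2.2). After adding a multiple of $\xi$ to $\dot\xi$, the vector $(v,\dot t,\dot\xi)$ solves the linearization of (4.1). It is therefore zero by (G2).

Thus the Jacobian of these $d+1$ functions of $(x,t)$ is invertible, and their $x$-gradients span $\mathbb R^d$. The required relation is $(\lambda,\mu,0)$. ∎

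**Theorem 4.3.** *Along any increasing path, a system of $n\ge1$ inequalities and $c\le d$ equations, of degree at most $\delta$, has at most $C_d\,n^{d-c}\delta^d$ vertices.*

*Proof.* We use downward induction on $c$, for all $n$ and $\delta$. Take any finite set of vertices, and choose $R$ so that $g_0(x):=\|x\|^2-R^2$ is negative at all of them. By persistence and Lemma 4.2(i), we may assume that $(F;g_0,G)$ is generic.

Minimize $t$ over
$$\mathcal M:=\{(x,t):F(x)\le b(t),\ G(x)=0,\ g_0(x)\le0\}.$$
The sublevel sets are compact, and (G1) and (G2) supply the other hypotheses of (F5). The chosen vertices are KKT points with zero-dimensional tangent space, so they have index $0$.

For large $T$ we have $F\ll b(T)$ on $\{g_0\le0\}$. Raising $t$ then gives a deformation retraction of $\mathcal M^T$ onto $\{G=0,\ g_0\le0\}\times\{T\}$. By (F3) and (F5),
$$N_0\le C_d\delta^d+N_1. \tag{4.2}$$

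A KKT point of index $1$ has at most $d$ active constraints. It solves (4.1) with $\lambda\gg0$, where $G'$ is $G$ or $(g_0,G)$, and $1\le|J|\le d-c$. If $c=d$, there is no such point. If $c<d$, Lemma 4.2(ii) makes it a vertex of one of at most $C_dn^{d-c}$ systems. Each of these has at most $d$ inequalities and $d+1-|J|>c$ equations, of degree at most $d\delta$. By induction, $N_1\le C_dn^{d-c}\delta^d$, and (4.2) completes the proof. ∎

**Remark 4.1.** The condition $\lambda\gg0$ is essential. For $d=1$ and $f_1=f_2=x$, both inequalities are active wherever $x=b_1(t)=b_2(t)$, and this can happen infinitely often. Trading a nonalgebraic equation for polynomial ones is in the spirit of Khovanskii's use of Rolle's theorem [15]. Here, however, the path is not assumed to satisfy any differential equation.

We next integrate Lagrange multipliers along the path. Call $\eta\in\mathbb R^J_+$ *admissible at $x$* for $(F_J;G)$ if the gradients of $F_J$ and $G$ are independent at $x$ and
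$$\Big\|\sum_{i\in J}\eta_i\nabla f_i(x)+\sum_j\mu_j\nabla g_j(x)\Big\|\le1\quad\text{for some }\mu.$$
Define
$$\rho^R_{J,G}(t):=\sup\big\{\langle\eta,b_J'(t)\rangle:\ \|x\|<R,\ F_J(x)=b_J(t),\ G(x)=0,\ \eta\text{ admissible at }x\big\},$$
with value $0$ if $J$ or the displayed set is empty. By the implicit function theorem, $\rho^R_{J,G}$ is lower semicontinuous, jointly in $t$ and in the constant terms of $F$ and $G$.

**Lemma 4.4.** *Let $d\ge2$ and $c<d$. There is a measurable function $V\ge0$ with*
$$\int_{\mathbb R}V(t)\,dt\le C_d\,n^{d-c-1}\delta^{d-1}R$$
*and the following property. If $(x,t)$ is feasible, $\|x\|<R$, its active set $J$ has $d-c$ elements, and $\eta$ is admissible at $x$ for $(F_J;G)$, then*
$$\langle\eta,b_J'(t)\rangle\le\sqrt d\,\Big(V(t)+\max_{j\in J}\rho^R_{J\setminus\{j\},G}(t)\Big). \tag{4.3}$$

*Proof.* Let $\mathcal C$ consist of the feasible pairs with $\|x\|<R$, exactly $d-c$ active inequalities, and independent active gradients. It is a one-dimensional manifold, locally of the form $x=x(t)$. At a point of $\mathcal C$, each $w\in\mathbb R^d$ has a unique expansion
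$$w=\sum_{i\in J}\eta_i(w)\nabla f_i+\sum_j\mu_j(w)\nabla g_j.$$
Differentiating the active constraints gives
$$\langle\eta(w),b_J'(t)\rangle=\langle w,\dot x\rangle. \tag{4.4}$$

Let $e_1,\dots,e_d$ be the standard basis, and let $\mathcal C_l$ be the open part of $\mathcal C$ where $\eta(e_l)\gg0$ or $\eta(-e_l)\gg0$. Put
$$V(t):=\sum_{l=1}^d\ \sum_{x:\,(x,t)\in\mathcal C_l}|\dot x_l|.$$
Every point of $\mathcal C_l$ with $x_l=s$ is a vertex of the system in $d-1$ variables obtained by substituting $x_l=s$. The area formula and Theorem 4.3 therefore give
$$\int V\,dt=\sum_l\int_{-R}^R\#\{(x,t)\in\mathcal C_l:x_l=s\}\,ds\le C_d\,n^{d-1-c}\delta^{d-1}R.$$

Now write $\eta=\eta(w)$ with $\|w\|\le1$, and choose $e=\pm e_l$ with $\langle e,\dot x\rangle\ge\|\dot x\|/\sqrt d$. By (4.4), every $w'$ on the segment $[w,e]$ satisfies
$$\|w'\|\le1,\qquad\langle\eta(w'),b_J'\rangle\ge\langle\eta,b_J'\rangle/\sqrt d.$$
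If $\eta(e)\gg0$, the choice $w'=e$ gives $\langle\eta,b_J'\rangle\le\sqrt d\,V(t)$. Otherwise the segment contains a point $w'$ with $\eta(w')\ge0$ and $\eta_j(w')=0$ for some $j$. Deleting this coordinate gives an admissible multiplier for $(F_{J\setminus\{j\}};G)$. In both cases (4.3) holds. ∎

**Proposition 4.5.** *If $d\ge2$ and $|J|+c\le d$, then $\int_{\mathbb R}\rho^R_{J,G}(t)\,dt\le C_d\,\delta^{d-1}R$.*

*Proof.* We use induction on $|J|$, for all $G$, $\delta$ and $R$. The case $J=\emptyset$ is trivial. If $|J|+c=d$, the claim follows from Lemma 4.4, applied to $(F_J;G)$, and the induction hypothesis.

Let $|J|+c<d$, and rescale so that $R=1$. By the theorems of Sard and Fubini, after almost every change of the constant terms, $(b_J(t),0)$ is a regular value of $(F_J,G)$ for almost every $t$. By lower semicontinuity and Fatou's lemma, we may assume this. For such $t$, put $Y_t:=\{F_J=b_J(t),\ G=0\}$.

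For $i\in J$, let $r_i(x)>0$ be the largest value of $\eta_i$ among the multipliers admissible at $x$. This function is continuous where the gradients are independent, and
$$\rho^1_{J,G}(t)\le\sum_{i\in J}b_i'(t)\sup_{Y_t\cap B_1}r_i. \tag{4.5}$$
Fix $i$. Let $\Gamma$ be the Gram determinant of the gradients of $F_J$ and $G$, and let $\Gamma'$ be the same determinant with $\nabla f_i$ omitted. Without the restriction $\eta\ge0$, the largest $\eta_i$ is $(\Gamma'/\Gamma)^{1/2}$. It is attained at a unique multiplier, which depends continuously on $x$.

Let $\omega(x):=9-\|x-a\|^2$ with $\|a\|<1$, and let $q:=\omega^2\Gamma'/\Gamma$. On $\{\omega>0\}$, the derivative of $\nabla\log q$ with respect to $a$ is $-2\nabla^2\log\omega$, which is positive definite. By (F4) and Fubini's theorem, we can fix $a$ so that $q$ is a Morse function on $Y_t\cap\{\omega>0\}$ for almost every $t$.

Take such a $t$ with $Y_t\cap B_1\ne\emptyset$, and let $x^*$ maximize $\omega r_i$ on the compact set $Y_t\cap\{\omega\ge0\}$. Since $\omega\le9$ everywhere and $\omega\ge5$ on $B_1$,
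$$\omega(x^*)>0,\qquad\|x^*\|<4,\qquad\sup_{Y_t\cap B_1}r_i\le2r_i(x^*).$$
Let $\eta$ attain $r_i(x^*)$. There are two cases.

(a) If $\eta_j=0$ for some $j$, then $b_i'(t)r_i(x^*)\le\rho^4_{J\setminus\{j\},G}(t)$.

(b) If $\eta\gg0$, then $\eta$ is the unrestricted maximizer, so $r_i^2=\Gamma'/\Gamma$ near $x^*$. Hence $x^*$ is a nondegenerate critical point of $q$ on $Y_t$. By Remark 2.1, it is a regular zero of a square system $(F_J-b_J(t),G,H)$. Here $H$ is one of at most $C_d$ lists, independent of $t$ and of degree at most $C_d\delta$. Giving $H$ zero multipliers, we obtain $b_i'(t)r_i(x^*)\le\rho^4_{J,(G,H)}(t)$.

The functions in (a) are covered by the induction hypothesis. Those in (b) are covered by the case $|J|+c=d$, already proved for this $J$. Integrating (4.5) finishes the proof, since the induction has at most $d$ stages. ∎

## 5. Error Bounds with Varying Right-Hand Sides

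Throughout this section, $f_1,\dots,f_n$ are polynomials of degree at most $\delta\ge1$ on $\mathbb R^d$, $d\ge2$, and $\theta$ is given by (1.3).

**Theorem 5.1.** *For each $R>0$ there are $\varepsilon,\tau>0$, depending on $F$ and $R$, such that*
$$\operatorname{dist}(x,S(b))\le\tau\max_i\big(f_i(x)_+^\theta-b_i^\theta\big)_+$$
*for all $b\in[0,\varepsilon]^n$ and all $x\in B_R$ with $F(x)\le\varepsilon\mathbf 1$.*

*Proof.* Let $\varepsilon_0,\gamma$ be given by Theorem 3.3 for the radius $R+1$. Put $\tau:=1/(\theta\gamma)$, and choose $\varepsilon$ with $2\varepsilon^\theta<\min\{\varepsilon_0^\theta,1/\tau\}$. Let $u_i:=(f_i)_+^\theta-b_i^\theta$ and $h:=\max_iu_i$. We may assume $0<h(x)\le\varepsilon^\theta$.

Suppose $0<h(y)\le h(x)$ and $\|y-x\|\le2\tau h(x)$. Then $\|y\|<R+1$, and each index attaining the maximum satisfies $0<f_i(y)<\varepsilon_0$. For these indices $\nabla u_i=\theta f_i^{\theta-1}\nabla f_i$, so (3.1) gives $\sigma(y)\ge1/\tau$. Apply Lemma 2.1 with $s=0$. ∎

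In particular, if $S(0)\ne\emptyset$, then $\operatorname{dist}(x,S(0))\le\tau'\max_if_i(x)_+^\theta$ on all of $B_R$ for some $\tau'$, because the distance is bounded there.

**Corollary 5.2.** *Let $u\in B_R\setminus S(0)$ and $F(u)\le\varepsilon\mathbf 1$. For every sufficiently small $s>0$ there is $\hat u$, with $0<\|u-\hat u\|\le\tau s$, such that*
$$f_i(\hat u)_+^\theta\le f_i(u)^\theta-s\ \text{ if }f_i(u)>0,\qquad f_i(\hat u)\le0\ \text{ otherwise}.$$
*Thus $u$ has the $\tau^{-1}$-descent property (1.2) for the functions $(f_i)_+^\theta$.*

*Proof.* Apply Theorem 5.1 with $b_i^\theta=f_i(u)^\theta-s$ for the violated inequalities and $b_i=0$ for the others. ∎

**Example 5.1** (cf. [16]). Consider the $2d$ polynomials $\pm x_1^\delta$ and $\pm(x_j-x_{j+1}^\delta)$, $1\le j<d$. Then $S(0)=\{0\}$. On the curve $x_j=s^{\delta^{d-j}}$, $s>0$, the distance to $S(0)$ is at least $s$, and the largest violation is $s^{\delta^d}$. So Theorem 5.1 fails for every exponent larger than $\delta^{-d}$.

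We turn to arbitrary right-hand sides. Put $S_R(b):=S(b)\cap B_R$ and $\mathcal D:=\{b:S_R(b)\ne\emptyset\}$.

**Theorem 5.3.** *Every finite chain $b^0\le b^1\le\dots\le b^m$ in $\mathcal D$ satisfies*
$$\sum_{k=1}^m\operatorname{haus}\big(S_R(b^{k-1}),S_R(b^k)\big)\le C_d\,(n\delta)^{d-1}R. \tag{5.1}$$
*Moreover, there is a nondecreasing $\Phi:\mathcal D\to[0,C_d(n\delta)^{d-1}R]$ such that*
$$\operatorname{dist}(x,S_R(b))\le\Phi(F(x)\vee b)-\Phi(b)\qquad\text{for all }x\in B_R,\ b\in\mathcal D. \tag{5.2}$$

*Proof.* **Step 1: reduction.** Rescale so that $R=1$, and include $\|x\|^2\le1$ among the inequalities. Replacing $n$ by $n+1$ and $\delta$ by $\max\{\delta,2\}$ only affects $C_d$.

For small $\varepsilon>0$, choose an increasing path with $b(k)=b^k+(k+1)\varepsilon\mathbf 1$ for $k=0,\dots,m$. Make $F$ generic by adding affine functions bounded by $\varepsilon$ on $B_2$. For $t\le m$, the new feasible sets $S_t:=\{F\le b(t)\}$ lie in the interior of $B_2$.

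The set $S_k$ lies between the original sets $S(b^k)$ and $S(b^k+(k+2)\varepsilon\mathbf 1)$. By compactness, it tends to $S(b^k)$ in the Hausdorff metric as $\varepsilon\downarrow0$. So it suffices to bound $\sum_k\operatorname{haus}(S_{k-1},S_k)$.

Put $u_i:=b_i^{-1}\circ f_i$ and $h:=\max_iu_i$, so that $S_t=\{h\le t\}$. The function $\sigma$ of (2.1) is lower semicontinuous. Hence
$$\rho(t):=\max\{1/\sigma(x):h(x)=t\}\in(0,+\infty]$$
is upper semicontinuous on $[0,m]$. Call $t$ *critical* if $\rho(t)=+\infty$.

A critical $t$ comes from a solution of (4.1) with $\lambda\gg0$ and $G'=\emptyset$, and $|J|\le d+1$ by (G1). If $|J|=d+1$, this solution gives a vertex of $(F;\emptyset)$. If $|J|\le d$, Lemma 4.2(ii) applies. By Theorem 4.3, the number $\nu$ of critical values satisfies
$$\nu\le C_d(n\delta)^d. \tag{5.3}$$

**Step 2: between critical values.** If $\rho\le M$ on $[s,t]$, Lemma 2.1 gives $\operatorname{haus}(S_s,S_t)\le M(t-s)$. The upper Darboux integral of a bounded upper semicontinuous function equals its Lebesgue integral. By subdividing, we obtain
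$$\operatorname{haus}(S_s,S_t)\le\int_s^t\rho\qquad\text{if }[s,t]\text{ contains no critical value}. \tag{5.4}$$

By (G1), only countably many pairs $(x,t)$ have more than $d$ active inequalities. Let $t$ be noncritical and occur in no such pair, and let $x$ attain $\rho(t)$. Let $p\ne0$ be the point of least norm in the convex hull defining $\sigma(x)$.

Write $p=\sum_{i\in J}\alpha_i\nabla u_i(x)$ as a convex combination, with $\alpha\gg0$, of affinely independent vectors. These vectors lie in the hyperplane $\langle p,\cdot\rangle=\|p\|^2$, so they are linearly independent. Therefore $\eta_i:=\alpha_i/(\|p\|b_i'(t))$ defines an admissible multiplier for $(F_J;\emptyset)$, and $\langle\eta,b_J'(t)\rangle=\rho(t)$.

If $|J|<d$, then $\rho(t)\le\rho^2_{J,\emptyset}(t)$. If $|J|=d$, then $J$ is the whole active set, and Lemma 4.4 applies to $(F;\emptyset)$. With Proposition 4.5 this gives
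$$\int_0^m\rho\le\sqrt d\int\Big(V+\sum_{|J|<d}\rho^2_{J,\emptyset}\Big)\le C_d(n\delta)^{d-1}. \tag{5.5}$$

**Step 3: jumps.** By compactness, $S_t$ is right continuous in $t$, and its left limit is $S_{t-}:=\operatorname{cl}\{h<t\}$. For each critical $t\in(0,m]$, choose $x_t\in S_t$ with
$$\operatorname{dist}(x_t,S_{t-})=\operatorname{haus}(S_t,S_{t-})=:a_t.$$
If $t'<t$ is also critical, then $x_{t'}\in S_{t-}$, so $\|x_t-x_{t'}\|\ge a_t$.

For $0<a\le4$, the points with $a_t\ge a$ thus form an $a$-separated subset of $B_2$, which has at most $(8/a)^d$ elements. Hence the $l$-th largest jump is at most $8l^{-1/d}$. As $d\ge2$, (5.3) yields
$$\sum_ta_t\le16\,\nu^{1-1/d}\le C_d(n\delta)^{d-1}.$$
Together with (5.4), (5.5) and the triangle inequality, this proves (5.1).

**Step 4: the function $\Phi$.** Return to the original system. For $b\in\mathcal D$, let $\Phi(b)$ be the supremum of the left side of (5.1) over all chains in $\mathcal D$ ending at $b$. If $b\le b'$, appending $b'$ to these chains gives
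$$\Phi(b')\ge\Phi(b)+\operatorname{haus}(S_R(b),S_R(b')).$$
Taking $b'=F(x)\vee b$, for which $x\in S_R(b')$, proves (5.2). ∎

**Example 5.2.** Let $n>d$ and $\delta\ge2$, and put
$$L:=\lfloor(n-1)/d\rfloor\lfloor\delta/2\rfloor\ge\frac{n\delta}{6d},\qquad R:=2L\sqrt d.$$
An inequality $-\prod_l(x_j-2l)(x_j-2l-1)\le0$ of degree at most $\delta$ can exclude $\lfloor\delta/2\rfloor$ intervals $(2l,2l+1)$ for $x_j$. So $n-1$ inequalities suffice to exclude these intervals for $0\le l<L$ and all $j$. The components of the remaining set are at mutual distance at least $1$.

Take as the last inequality $\ell(x)\le t$, where $\ell$ is linear with positive, rationally independent coefficients. As $t$ increases from $0$, each of the $L^d$ points of $\{1,3,\dots,2L-1\}^d$ enters the feasible set as the first point of its component. These entries occur at distinct times. The sum in (5.1) over $0$ and these times is at least
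$$L^d\ge\frac{1}{2\sqrt d}\Big(\frac{n\delta}{6d}\Big)^{d-1}R.$$
Any nondecreasing $\Phi$ satisfying (5.2) increases by at least this amount. Hence the order $(n\delta)^{d-1}$ is optimal in both assertions of Theorem 5.3.

**Remark 5.1.**

(a) For one function, D'Acunto and Kurdyka [7] bounded the length of gradient trajectories by $C_d\delta^{d-1}R$. They used the curve of least steep points and the Cauchy–Crofton formula, and Proposition 4.5 and Lemma 4.4 borrow these two devices. When several right-hand sides move, that curve depends on the path and need not be algebraic. Theorem 4.3 takes the place of its degree.

(b) Theorem 4.1 of [21] applies to lower semicontinuous functions on Banach spaces, but it assumes descent. We prove descent, but only for polynomials in finitely many variables. The constants $\varepsilon$ and $\tau$ in Theorem 5.1 are not estimated, $C_d$ is not optimized, and $\Phi$ may be discontinuous, as it is in Example 5.2.
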